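# THE EXACT GROWTH CONDITION FOR LOWER CLOSURE FOR POISSON'S EQUATION WITH CONTROLS ON INTERIOR SETS OF CODIMENSION ONE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine how fast the cost of a distributed control must grow if lower closure is to hold for the system

$$\Delta x=u\ \text{ in }G,\qquad \gamma\nabla x=v\quad \mu\text{-a.e. on }\Gamma, \tag{1.1}$$

when no regularity is assumed of Γ. Here G is a bounded open subset of $E^\nu$, $\nu\ge2$, Γ is a compact subset of G, and γ denotes the trace. The measure μ is finite and vanishes on sets of zero $(\nu-1)$-dimensional Hausdorff measure. The costs are nonnegative and lower semicontinuous. The distributed cost is convex in u and at least $\varphi(|u|)$, where φ is convex and superlinear. No convexity in v is required.

We prove that lower closure holds for all such data if and only if

$$\int_2^\infty \exp\Big(-\alpha\,\frac{\varphi(s)^2}{s^2\log s}\Big)\frac{ds}{s\log s}<\infty\qquad\text{for every }\alpha>0. \tag{1.2}$$

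The borderline is thus the function $s\sqrt{\log s\,\log\log\log s}$, for which lower closure fails. Whenever (1.2) fails, there is a counterexample on one fixed Cantor set of finite $(\nu-1)$-dimensional measure. Its states are smooth, and its boundary control set is a single point.

The question comes from Cowles [2]. His Theorem 4.1 dispenses with convexity in the boundary controls by assuming that the boundary quantities converge strongly. In his Example 2, a problem of type (1.1) with $|v|=1$, this convergence is secured by a bound imposed on all second derivatives. His sets Γ lie in finitely many bi-Lipschitz images of intervals, and his Remark 2 allows them to lie inside G, as they do here. Condition (1.2) says exactly when the bound on second derivatives and the regularity of Γ can both be removed. Later abstract theorems, such as Ioffe's [8], do not answer this question, since they too take the convergence as a hypothesis.

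The closest results belong to potential theory. If $\Delta x\in L\log L$, then $x\in W^{2,1}_{\rm loc}$ and classical trace theory applies. Anderson and Eiderman [1], and Eiderman, Nazarov and Volberg [6], showed that cancellation replaces $\log N$ by the sharp factor $\sqrt{\log N}$ in estimates for the field of N point masses. This suggests the factor $\sqrt{\log s}$ above, but does not determine the threshold. Cufí, Ponce and Verdera [4] showed that, when Δx is a measure, ∇x has Lebesgue points outside a set of zero $C^1$ harmonic capacity. Such a set may have positive $(\nu-1)$-dimensional measure. We show that integrability of $\varphi(|\Delta x|)$ forces it to have measure zero if and only if the integral in (1.2) converges for *some* α. To our knowledge both criteria are new. The triple logarithm comes from a law of the iterated logarithm, as it does in Makarov's theorem [10].

A closure theorem is proved in §2 and lower closure theorems in §3. There we also deduce from [14] that, for Hausdorff measure on a set Γ of finite $(\nu-1)$-dimensional measure, every superlinear φ suffices exactly when Γ is rectifiable. The counterexamples are constructed in §4.

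## 2. A CLOSURE THEOREM

Put $d=\nu-1$ and let $\mathcal H^d$ be Hausdorff measure. Balls $B(t,r)$ are open. The letters C, c, with or without numerical subscripts, denote positive constants depending only on ν.

A *growth function* is a convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\psi(s)=\varphi(s)/s\to\infty$. The function ψ is nondecreasing. Set

$$s_i=2^{2^i},\qquad a_i=2^{-i/2}\psi(s_i),\qquad \kappa(\varphi)=\inf\Big\{\alpha>0:\ \sum_{i\ge0}e^{-\alpha a_i^2}<\infty\Big\}\in[0,\infty].$$

Each interval $[s_i,s_{i+1}]$ has measure $\log 2$ for $ds/(s\log s)$, and on it $ca_i^2\le\psi(s)^2/\log s\le Ca_{i+1}^2$. Hence (1.2) means $\kappa=0$, and convergence of the integral for some α means $\kappa<\infty$.

Let $X_\varphi$ be the class of $x\in L_1(G)$ whose distributional Laplacian is a function with $\varphi(|\Delta x|)\in L_1(G)$. We extend Δx by zero outside G. Fix a smooth radial probability density η supported in $B(0,1)$, and put $\eta_j(t)=2^{j\nu}\eta(2^jt)$. The traces are

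$$\gamma x(t)=\lim_n\,(x*\eta_n)(t),\qquad \gamma\nabla x(t)=\lim_n\nabla(x*\eta_n)(t),$$

wherever these limits exist and are finite.

Let Φ be the fundamental solution, $\Delta\Phi=\delta_0$, and put

$$P_j=\Phi*(\eta_{j+1}-\eta_j),\qquad K_j=\nabla P_j,\qquad K_{m,n}=\sum_{m\le j<n}K_j .$$

By Newton's theorem, $P_j(t)=2^{j(\nu-2)}P_0(2^jt)$ is smooth, radial, and supported in $B(0,2^{-j})$. Thus $K_j$ is odd, and

$$|K_j|\le C2^{jd},\qquad |\nabla K_j|\le C2^{j\nu},\qquad \|K_j\|_1\le C2^{-j}. \tag{2.1}$$

At points of G farther than $2^{-m}$ from ∂G,

$$\nabla(x*\eta_n)-\nabla(x*\eta_m)=K_{m,n}*\Delta x. \tag{2.2}$$

In particular $X_\varphi\subset W^{1,1}_{\rm loc}(G)$.

Let $\mathcal M$ be the class of compactly supported positive measures of mass at most 1 with $\mu(B(t,r))\le r^d$ for all t, r. The first two lemmas concern the first component $K^1$ of the kernels. The other components are treated in the same way.

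**Lemma 2.1.** Let $\mu\in\mathcal M$. For all real θ and $0\le m\le n$,

$$\int\exp(\theta K^1_{m,n}*\mu)\,d\mu\le e^{C\theta^2(n-m)}\mu(E^\nu). \tag{2.3}$$

For every Borel function f with $|f|\le1$, every integer $N\ge1$ and every $b\ge0$,

$$\mu\Big\{\max_{n\le N}|K^1_{0,n}*(f\mu)|>b\sqrt N\Big\}\le Ce^{-c_0b^2}. \tag{2.4}$$

*Proof.* Put $W_n=\exp(\theta K^1_{m,n}*\mu)$ and $F=K^1_n*\mu$. By (2.1), $|F|\le C$, and $K^1_{m,n}*\mu$ has Lipschitz constant at most $C2^n$.

Let $|\theta|\le1$. Then $W_{n+1}\le W_n(1+\theta F+C\theta^2)$, and $|W_n(t)-W_n(\tau)|\le C|\theta|W_n(t)$ when $|t-\tau|\le2^{-n}$. Since the kernel is odd,

$$\Big|\int W_nF\,d\mu\Big|=\frac12\Big|\iint K^1_n(t-\tau)\big(W_n(t)-W_n(\tau)\big)\,d\mu(\tau)\,d\mu(t)\Big|\le C|\theta|\int W_n\,d\mu .$$

Hence $\int W_{n+1}\,d\mu\le e^{C\theta^2}\int W_n\,d\mu$. For $|\theta|>1$ the same inequality follows from $|F|\le C$. This proves (2.3), and with it

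$$\mu\{|K^1_{m,n}*\mu|>r\}\le2e^{-cr^2/(n-m)}\qquad(m<n).$$

In (2.4) we may assume that $b\ge1$ and that N is a power of 2. Take first $f=1$. Each interval of integers $[0,n)$, $n\le N$, is a disjoint union of dyadic intervals, at most one of each length $2^{-l}N$. If the maximum exceeds $b\sqrt N$, then for some l one of the $2^l$ dyadic intervals of that length contributes more than $(1-2^{-1/4})2^{-l/4}b\sqrt N$ in absolute value. This happens on a set of measure at most

$$\sum_{l\ge0}2^{l+1}\exp(-cb^22^{l/2})\le Ce^{-cb^2/2}.$$

For general f write $f\mu=3\mu'-2\mu$, where $\mu'=(2+f)\mu/3\in\mathcal M$. Apply the case just proved to μ and μ′, and use $\mu\le3\mu'$. ∎

The next proof modifies a measure on a small set so that its potential becomes bounded everywhere. This is in the spirit of Davie and Øksendal [5], but we use a fixed point in order to retain the Gaussian bound.

**Lemma 2.2.** Let $\mu\in\mathcal M$, $\rho\in L_1(E^\nu)$, $0\le m<n\le N$ and $b\ge0$. Then

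$$\int\min(1,|K^1_{m,n}*\rho|)\,d\mu\le Ce^{-c_0b^2}+Cb\sqrt N\,\|\rho\|_1 .$$

*Proof.* We may assume $b\ge1$. Let $f=\operatorname{sign}(K^1_{m,n}*\rho)$. For continuous $w:\operatorname{supp}\mu\to[0,1]$, put $S_l=K^1_{0,l}*(wf\mu)$ and $M_w=\max_{l\le N}|S_l|$. The map

$$w\mapsto\min\{1,(b\sqrt N+1-M_w)^+\}$$

is continuous in the uniform norm, and its values have Lipschitz constant at most $C2^N$. By Schauder's theorem it has a fixed point w. By (2.4), $\int(1-w)\,d\mu\le Ce^{-c_0b^2}$.

Let $\tau\in E^\nu$ and $l\le N$, with $S_l(\tau)\ne0$. Let $j<l$ be the largest index for which $K^1_j*(wf\mu)(\tau)\neq0$. There is a point t with $|t-\tau|<2^{-j}$ and $w(t)>0$, so that $M_w(t)<b\sqrt N+1$. Therefore

$$|S_l(\tau)|=|S_{j+1}(\tau)|\le|S_{j+1}(t)|+C\le Cb\sqrt N .$$

It follows that

$$\int w\,|K^1_{m,n}*\rho|\,d\mu=-\int\rho\,(S_n-S_m)\,d\tau\le Cb\sqrt N\|\rho\|_1 .$$

Adding $\int(1-w)\,d\mu$ completes the proof. ∎

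**Lemma 2.3.** For $\mu\in\mathcal M$, $\rho\in L_1(E^\nu)$, $\varepsilon>0$ and integers $p\ge0$, $0\le m\le n$,

$$\int\min(1,|K_{m,n}*\rho|)\,d\mu\le C\Big[\varepsilon\!\int_{|\rho|>s_p}\!\varphi(|\rho|)\,dt+\sum_{i\ge p}e^{-c_0\varepsilon^2a_i^2}+\frac1{s_p}+s_p2^{-m}\Big]. \tag{2.5}$$

*Proof.* By (2.1), the part of ρ where $|\rho|\le s_p$ contributes at most $Cs_p2^{-m}$. For $i\ge p$, let $\rho_i$ be the part where $s_i<|\rho|\le s_{i+1}$, and put $N=2^{i+2}$. The terms $K_j*\rho_i$ with $j\ge N$ contribute at most $Cs_{i+1}2^{-N}=C/s_{i+1}$ in all. To the sum of the remaining terms apply Lemma 2.2 with $b=\varepsilon a_i$. Here

$$b\sqrt N\|\rho_i\|_1=2\varepsilon\psi(s_i)\|\rho_i\|_1\le2\varepsilon\int\varphi(|\rho_i|)\,dt .$$

Now sum over i, using the subadditivity of $\min(1,\cdot)$. ∎

We call μ *admissible* if it is a finite positive Borel measure on a compact set $\Gamma\subset G$ and vanishes on $\mathcal H^d$-null sets.

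**Theorem 2.1** (a closure theorem).

(a) If $\kappa(\varphi)<\infty$ and $x\in X_\varphi$, then γx and γ∇x exist $\mathcal H^d$-a.e. in G, and $\mathcal H^d$-almost every point of G is a Lebesgue point of ∇x.

(b) Let $\kappa(\varphi)=0$ and let μ be admissible. Suppose that $x_k\in X_\varphi$, $x_k\to x$ in $L_1(G)$, and $\sup_k\int_G\varphi(|\Delta x_k|)\,dt<\infty$. Then $x\in X_\varphi$, $\Delta x_k\to\Delta x$ weakly in $L_1(G)$, and $\gamma x_k\to\gamma x$, $\gamma\nabla x_k\to\gamma\nabla x$ in μ-measure.

*Proof.* (a) Put $\rho=\Delta x$, and let $\mu\in\mathcal M$ have support in G. We have

$$\int|P_j*\rho|\,d\mu\le C2^{-j}\|\rho\|_1, \tag{2.6}$$

so γx exists μ-a.e.

Put $D_m(t)=\sup_{r\le2^{1-m}}r^{-d}\int_{B(t,r)}|\rho|$. Then $D_m\to0$ $\mathcal H^d$-a.e. [7, §2.4.3], and hence μ-a.e. Fix m and write $F_l=K_{m,l}*\rho$. For $m\le l\le n$ and $B=B(t,2^{-l})$,

$$|B|^{-1}\int_B|F_n(\tau)-F_l(t)|\,d\tau\le CD_m(t), \tag{2.7}$$

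because by (2.1) the kernel $K_j$ contributes at most $C2^{-|j-l|}D_m(t)$.

Let $l(t)$ be the first index in $[m,n]$ that maximizes $|F_l(t)|$. Let μ′ be obtained from μ by spreading the mass at t uniformly over $B(t,2^{-l(t)})$. Then

$$\mu'(B(\tau,r))\le\mu(B(\tau,2r))+\sum_{2^{-l}>r}(2^lr)^\nu\mu(B(\tau,2^{1-l}))\le Cr^d,$$

so $\mu'/C\in\mathcal M$. By (2.7),

$$\int\min\big(1,\max_{m\le l\le n}|F_l|\big)\,d\mu\le\int\min(1,|F_n|)\,d\mu'+\int\min(1,CD_m)\,d\mu .$$

Apply (2.5) to $\mu'/C$, with ε fixed so that $c_0\varepsilon^2>\kappa$. Let n, then m, then p tend to infinity. We find that $\sup_{l\ge m}|K_{m,l}*\rho|\to0$ in μ-measure. By (2.2), $\nabla(x*\eta_n)$ is a Cauchy sequence μ-a.e.

Thus the Borel set where a trace fails to exist is null for every such μ. By Frostman's lemma [13, Theorem 8.8] it is $\mathcal H^d$-null. Finally, suppose that γ∇x(t) exists and $D_m(t)\to0$. Letting n, then l, then m tend to infinity in (2.7) shows that t is a Lebesgue point of ∇x.

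(b) The functions $\Delta x_k$ are uniformly integrable, so they converge weakly to Δx. Convexity of φ gives $x\in X_\varphi$.

The set where μ has infinite upper d-density is $\mathcal H^d$-null [13, Theorem 6.9]. Hence the sets $\{t\in\Gamma:\mu(B(t,r))\le lr^d\text{ for all }r\}$, $l=1,2,\dots$, exhaust Γ up to a μ-null set. The restriction of μ to each of them is a multiple of a member of $\mathcal M$. We may therefore assume $\mu\in\mathcal M$.

In (2.5) let $n\to\infty$, and then choose ε small, p large and m large, in this order. Since $\kappa=0$,

$$\lim_{m\to\infty}\ \sup_k\int\min\big(1,|\gamma\nabla x_k-\nabla(x_k*\eta_m)|\big)\,d\mu=0, \tag{2.8}$$

and the same holds for x. For each fixed large m, $\nabla(x_k*\eta_m)\to\nabla(x*\eta_m)$ uniformly on Γ. Hence $\gamma\nabla x_k\to\gamma\nabla x$ in measure. The same argument with (2.6) gives $\gamma x_k\to\gamma x$. ∎

## 3. LOWER CLOSURE THEOREMS

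Let μ be admissible, and let Ω be the class of $x\in X_\varphi$ whose two traces exist μ-a.e. We consider

$$I[x]=\int_Gf_0(t,x,\nabla x,\Delta x)\,dt+\int_\Gamma g_0(t,\gamma x,\gamma\nabla x)\,d\mu,\qquad x\in\Omega .$$

Here $f_0$ and $g_0$ are lower semicontinuous with values in $[0,\infty]$, $f_0$ is convex in its last variable u, and $f_0\ge\varphi(|u|)$. Constraints on states and controls are expressed by the value $+\infty$.

We say that $(\varphi,\mu)$ has the *lower closure property* if the following holds for all such $f_0,g_0$: whenever $x_k\in\Omega$, $x_k\to x$ in $L_1(G)$ and $\liminf I[x_k]<\infty$, we have $x\in\Omega$ and $I[x]\le\liminf I[x_k]$.

**Theorem 3.1** (a lower closure theorem). If $\kappa(\varphi)=0$, then $(\varphi,\mu)$ has the lower closure property for every admissible μ.

*Proof.* Pass to a subsequence along which $I[x_k]$ is bounded and tends to its lower limit. By Theorem 2.1, $x\in\Omega$, and along a further subsequence the traces converge μ-a.e. Fatou's lemma then applies to the integral over Γ.

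By (2.1) and (2.2), $\nabla x_k\to\nabla x$ locally in $L_1$. Ioffe's theorem [8] now applies to the integral over G. It states, in particular, that a nonnegative lower semicontinuous integrand, convex in u, has a sequentially lower semicontinuous integral under weak $L_1$ convergence of u and convergence in measure of the other arguments. ∎

For a single set Γ less growth may suffice. The following complement rests on two known results. Put

$$R_*\rho(t)=\sup_{r>0}\Big|\int_{|t-\tau|>r}\nabla\Phi(t-\tau)\rho(\tau)\,d\tau\Big| .$$

(i) If F is a compact subset of a Lipschitz graph, then $\mathcal H^d\{t\in F:R_*\rho(t)>r\}\le C_F\|\rho\|_1/r$ ([13, Chapter 20], [15]).

(ii) If F is compact and purely d-unrectifiable, with $\mathcal H^d(F)<\infty$, then every Lipschitz function harmonic off F is harmonic across F (Nazarov, Tolsa and Volberg [14]).

**Theorem 3.2** (rectifiable sets). Let $\Gamma\subset G$ be compact with $\mathcal H^d(\Gamma)<\infty$, and let $\mu=\mathcal H^d|_\Gamma$. Then $(\varphi,\mu)$ has the lower closure property for every growth function φ if and only if Γ is d-rectifiable.

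*Proof.* Let Γ be rectifiable. Up to a null set it is a countable union of sets F as in (i). By Newton's theorem, $\nabla\Phi*\eta_n$ is an average of truncations of ∇Φ. Hence, with $\rho^s=\rho1_{\{|\rho|>s\}}$,

$$\sup_n|K_{m,n}*\rho|\le Cs2^{-m}+2R_*\rho^s,\qquad \psi(s)\|\rho^s\|_1\le\int\varphi(|\rho|)\,dt .$$

By (i), γ∇x exists μ-a.e. for $x\in X_\varphi$, and (2.8) holds whenever $\int\varphi(|\Delta x_k|)\,dt$ is bounded. The proofs of Theorems 2.1(b) and 3.1 then apply.

Suppose that Γ is not rectifiable. It contains a compact purely unrectifiable set F with $\mu(F)>0$. We use a duality argument of the kind found in [5] and [9]. Let W be the convex, weak* compact set of $w\in L_\infty(\mu|_F)$ with $0\le w\le1$ and $\int w\,d\mu\ge\mu(F)/2$. Let D be the set of $\rho\in C_c^\infty(E^\nu)^\nu$ with $\sum_l\|\rho_l\|_1\le1$. Put $T\rho=\sum_l\partial_l\Phi*\rho_l$.

For each $w\in W$ we have $\sup_D\int wT\rho\,d\mu=\infty$. Otherwise $\Phi*(w\mu)$ would be Lipschitz, contrary to (ii). By the minimax theorem there is, for each k, a $\rho\in D$ with

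$$\int wT\rho\,d\mu>k\nu\mu(F)\qquad\text{for all }w\in W.$$

The indicator of $F\cap\{T\rho\le k\nu\}$ is therefore not in W. So for some l we have $|\nabla\Phi*\rho_l|>k$ on a set of measure at least $\mu(F)/(2\nu)$.

Let $x_k$ be $k^{-1}\Phi*\rho_l$ minus its mean over a fixed ball containing G. Then $\|\Delta x_k\|_1\le1/k$, and $x_k\to0$ in $L_1(G)$ by Poincaré's inequality. By de la Vallée Poussin's theorem, $\int_G\varphi(|\Delta x_k|)\,dt\le M$ for some growth function φ and some constant M. Take $f_0=\varphi(|u|)$ and $g_0=A(1-|v|)^+$. Then

$$I[x_k]\le I[0]+M-A\mu(F)/(2\nu),$$

and lower closure fails when A is large. ∎

## 4. COUNTEREXAMPLES ON A CANTOR SET

Let $\lambda=2^{-\nu/d}\in[1/4,1/2)$. Let $\Gamma_0$ be the corner Cantor set, consisting of the points

$$t(\omega)=(1-\lambda)\sum_{j\ge0}\lambda^j\omega_j,\qquad \omega_j\in\{-1,1\}^\nu .$$

We identify $t(\omega)$ with its sequence of digits ω, and denote the shift by σ. Let $\mu_0$ be the probability measure under which the digits are independent and uniform. It is a multiple of $\mathcal H^d|_{\Gamma_0}$, and $\mu_0/C\in\mathcal M$.

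Put $R=(1-\lambda)/\lambda>1$ and $Q=(-R,R)^\nu$, and assume $G\supset Q$. The *cubes of generation m* are the $2^{\nu m}$ cubes

$$Q'=t_{Q'}+\lambda^mQ,\qquad t_{Q'}=(1-\lambda)\sum_{j<m}\lambda^j\omega_j .$$

They are disjoint subsets of Q of total volume $C\lambda^m$, and $\mu_0(Q')=\lambda^{md}$. For $w\in C_c^\infty(Q)$ put $w_{Q'}(t)=\lambda^mw(\lambda^{-m}(t-t_{Q'}))$. Then

$$\|\Delta w_{Q'}\|_1=\mu_0(Q')\|\Delta w\|_1,\qquad \nabla w_{Q'}=(\nabla w)\circ\sigma^m\ \text{ on }\Gamma_0\cap Q'. \tag{4.1}$$

Let $m(L)$ be the least integer with $\lambda^{m(L)}\le2^{-L}$, so that $\lambda^{-m(L)}\le4\cdot2^L$. We call $x\in C_c^\infty(Q)$ *exact* if $\nabla x=e_1=(1,0,\dots,0)$ in a neighborhood of $\Gamma_0$.

We shall construct small exact functions of bounded cost. We first obtain the gradient $e_1$ on the average, then in $L_1(\mu_0)$, and finally everywhere on $\Gamma_0$. A martingale associated with the Riesz kernel on Cantor sets, as in the next proof, is also used in [3].

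**Lemma 4.1.** There is $C_1\ge2$ such that, for $a\ge1$ and $L\ge C_1a^2$, some $w\in C_c^\infty(Q)$ satisfies

$$\int\nabla w\,d\mu_0=e_1,\qquad \|\Delta w\|_1\le\frac{C_1}{a\sqrt L},\qquad \|\nabla w\|_{L_2(\mu_0)}\le e^{C_1a^2},\qquad \|w\|_{C^2}\le2^L .$$

*Proof.* Fix $j_0\ge0$ with $2^{-j_0}<R-1$, and let $N=\lfloor L/\nu\rfloor$. Taking $C_1$ large ensures that N is large and $N\ge a^2$. Put $S=K^1_{j_0,N}*\mu_0$ and $Z(\theta)=\int e^{\theta S}d\mu_0$. We first show that

$$\log Z(\theta)\ge c\theta^2N,\qquad 0\le\theta\le1. \tag{4.2}$$

The kernel $\partial_1\Phi*\eta_N$ equals $\partial_1\Phi$ outside $B(0,2^{-N})$ and is bounded by $C2^{Nd}$. The kernel $\partial_1\Phi*\eta_{j_0}$ is bounded by C. Two points whose digits first differ in place j are at distance comparable to $\lambda^j$. With $n=\lfloor Nd/\nu\rfloor$, homogeneity therefore gives, uniformly in ω and N,

$$S(\omega)=\sum_{j<n}h(\sigma^j\omega)+O(1),\qquad h(\omega)=\int_{\omega'_0\ne\omega_0}\partial_1\Phi\big(t(\omega)-t(\omega')\big)\,d\mu_0(\omega').$$

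The values of h at two sequences with the same first l digits differ by at most $C\lambda^l$. At the corner $(1,\dots,1)$, h has a value $h_0>0$. At the opposite corner it equals $-h_0$.

Consider a block of ℓ consecutive digits among the first n. Change all of them from $(-1,\dots,-1)$ to $(1,\dots,1)$, keeping the other digits fixed. By the preceding facts, S increases by at least $2\ell h_0-C$. Fix ℓ so that this is at least 1.

Let $M_b$ be the conditional expectation of S given the first $b\ell$ digits, for $0\le b\le n/\ell$. Since the kernel is odd, $M_0=0$. Given the first $(b-1)\ell$ digits, the difference $Y=M_b-M_{b-1}$ has mean zero, and $|Y|\ge1/2$ with probability at least $2^{-\nu\ell}$. The quantity $e^{\theta Y}-1-\theta Y$ is nonnegative, and is at least $c\theta^2$ when $|Y|\ge1/2$. So the conditional mean of $e^{\theta Y}$ is at least $1+c\theta^2$. Jensen's inequality gives $Z(\theta)\ge(1+c\theta^2)^{\lfloor n/\ell\rfloor}$, which proves (4.2).

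Now take $\theta=a/\sqrt N$ and $g=e^{\theta S}/Z(\theta)$. By the convexity of $\log Z$,

$$\beta:=\int gS\,d\mu_0=(\log Z)'(\theta)\ge\theta^{-1}\log Z(\theta)\ge ca\sqrt N .$$

Define

$$w=-\beta^{-1}\sum_{j_0\le j<N}P_j*(g\mu_0)\in C_c^\infty(Q).$$

Then $\Delta w=\beta^{-1}(\eta_{j_0}-\eta_N)*(g\mu_0)$, so $\|\Delta w\|_1\le2/\beta$. Also $\|w\|_{C^2}\le C2^{\nu N}/\beta\le2^L$. Since the kernel is odd,

$$\int\nabla w\,d\mu_0=\beta^{-1}\int g\,(K_{j_0,N}*\mu_0)\,d\mu_0 .$$

The first component is 1. For $l\ne1$ the l-th component vanishes, by reflection in $t^l=0$.

It remains to estimate ∇w. Let $Tf=K^l_{j_0,N}*(f\mu_0)$ for any component l. By (2.4), T maps $L_\infty(\mu_0)$ into $L_4(\mu_0)$ with norm at most $C\sqrt N$. By antisymmetry it maps $L_{4/3}$ into $L_1$ with the same bound. By the Riesz–Thorin theorem it maps $L_4$ into $L_2$ with norm at most $C\sqrt N$. Finally, (2.3) gives $\|g\|_{L_4(\mu_0)}\le Z(4\theta)^{1/4}\le e^{Ca^2}$. Hence $\|\nabla w\|_{L_2(\mu_0)}\le Ce^{Ca^2}$. ∎

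**Lemma 4.2.** Let $a\ge1$, $L_1\ge C_1a^2$, and $L_{j+1}\ge4L_j$ for $1\le j<J$. There are $y_1,\dots,y_J\in C_c^\infty(Q)$ with

$$\|y_j\|_\infty\le2^{-L_j},\qquad\|y_j\|_{C^2}\le2^{4L_j},\qquad\|\Delta y_j\|_1\le\frac{C_1}{a\sqrt{L_j}},$$

whose mean $y=J^{-1}\sum y_j$ satisfies

$$\int|\nabla y-e_1|\,d\mu_0\le Ce^{C_1a^2}J^{-1/2}.$$

*Proof.* Take w from Lemma 4.1 with $L=L_j$, and let $y_j=\sum w_{Q'}$, summed over the cubes of generation $m(2L_j)$. The three bounds follow from scaling and (4.1).

On $\Gamma_0$, the function $V_j=\nabla y_j-e_1$ has mean zero and satisfies $\int|V_j|^2d\mu_0\le e^{2C_1a^2}$. It is independent of the first $m(2L_j)$ digits. For $j<l$, $V_j$ differs from a function of the first $m(2L_l)$ digits by at most $C2^{4L_j-2L_l}\le C2^{-L_l}$. Hence

$$\Big|\int V_j\cdot V_l\,d\mu_0\Big|\le C2^{-L_l}e^{C_1a^2}.$$

It follows that $\int|\sum V_j|^2d\mu_0\le CJe^{2C_1a^2}$. ∎

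**Lemma 4.3.** Let $L\ge1$, and let $y,z\in C_c^\infty(Q)$ have $C^2$ norms at most $2^L$, with z exact. There is $q\in C_c^\infty(Q)$ such that $y+q$ is exact, $\|q\|_\infty\le C2^{-L}$, $\|q\|_{C^2}\le C2^{5L}$, and

$$\|\Delta q\|_1\le C2^{-L}+C_2\|\Delta z\|_1\int|\nabla y-e_1|\,d\mu_0 .$$

*Proof.* Interchanging coordinates in z gives functions $z^l$ with $\nabla z^l=e_l$ near $\Gamma_0$. Fix $\chi\in C_c^\infty(Q)$ equal to 1 near $\Gamma_0$. Put $f=t^1-y$ and $m=m(3L)$. For each cube Q′ of generation m, let $T_{Q'}$ be the first order Taylor polynomial of f at $t_{Q'}$. Set

$$q=\sum_{Q'}\chi\big(\lambda^{-m}(t-t_{Q'})\big)(f-T_{Q'})+\sum_{Q'}\sum_{l=1}^\nu\partial_lf(t_{Q'})\,z^l_{Q'} .$$

Near $\Gamma_0$ we have $\nabla q=\nabla f$, so $y+q$ is exact.

The first sum is bounded by $C2^L\lambda^{2m}$ and has $C^2$ norm at most $C2^L$. Its support has volume at most $C\lambda^m\le C2^{-3L}$.

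The second sum is bounded by $C2^{2L}\lambda^m$ and has $C^2$ norm at most $C2^{2L}\lambda^{-m}$. By (4.1), the integral of the absolute value of its Laplacian is at most

$$C\|\Delta z\|_1\sum_{Q'}\mu_0(Q')|\nabla f(t_{Q'})|\le C\|\Delta z\|_1\Big(\int|\nabla f|\,d\mu_0+2^L\lambda^m\Big).$$

Since $\|\Delta z\|_1\le C2^L$, the lemma follows. ∎

The next lemma is a dual form of the capacity estimates for Cantor sets due to Mateu, Tolsa and Verdera [12] and to Mateu and Tolsa [11]. We give a direct proof of the form needed here.

**Lemma 4.4.** For all large L there is an exact z with $\|z\|_{C^2}\le2^L$ and $\|\Delta z\|_1\le CL^{-1/2}$.

*Proof.* Let Λ(L) be the infimum of $\|\Delta z\|_1$ over exact z with $\|z\|_{C^2}\le2^L$. It is nonincreasing, and it is finite for large L because $\chi t^1$ is exact.

Apply Lemma 4.2 with $a=1$ and $L_j=4^{j-J-1}L$. Here J is fixed so large that $C_2\int|\nabla y-e_1|\,d\mu_0\le1/6$. Then $\|y\|_{C^2}\le2^L$ and $\|\Delta y\|_1\le CL^{-1/2}$. For all L at least some $L_0$, Lemma 4.3 gives

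$$\Lambda(6L)\le CL^{-1/2}+\Lambda(L)/6 .$$

Thus $\sqrt{6L}\,\Lambda(6L)\le C+6^{-1/2}\sqrt L\,\Lambda(L)$. So $\sqrt L\,\Lambda(L)$ is bounded along $L=6^nL_0$, and by monotonicity for all $L\ge L_0$. ∎

**Theorem 4.1** (failure of lower closure). If $0<\kappa(\varphi)\le\infty$, there are exact functions $x_k$ with

$$\|x_k\|_\infty\to0,\qquad\|\Delta x_k\|_1\to0,\qquad\limsup_k\int\varphi(|\Delta x_k|)\,dt\le C\kappa(\varphi)^{-1/2}. \tag{4.3}$$

Consequently, for a growth function φ the following are equivalent:

(a) condition (1.2) holds;

(b) $(\varphi,\mu)$ has the lower closure property for every G and every admissible μ;

(c) $(\varphi,\mu_0)$ has the lower closure property.

*Proof.* Fix $0<\alpha<\kappa$, so that $\sum e^{-\alpha a_i^2}=\infty$. Let $n(A)\le\infty$ be the number of indices i with $a_i\le A$. There are arbitrarily large integers A with $n(A)\ge e^{\alpha A^2/2}$. Otherwise, for some large $A_0$,

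$$\sum_ie^{-\alpha a_i^2}\le n(A_0)+\sum_{A>A_0}n(A)e^{-\alpha(A-1)^2}<\infty .$$

Let A be such an integer, sufficiently large. Choose indices $A\le i_1<\dots<i_J$ of the same parity, with $a_{i_j}\le A$ and $J\ge e^{\alpha A^2/4}$. Put

$$L_j=2^{i_j}/32,\qquad a=A\sqrt{\alpha/(16C_1)} .$$

Then $s_{i_j}=2^{32L_j}$ and $\psi(s_{i_j})\le A\sqrt{32L_j}$. The hypotheses of Lemma 4.2 hold, and the resulting function y satisfies

$$\int|\nabla y-e_1|\,d\mu_0\le Ce^{-\alpha A^2/16}.$$

Since $2|\Delta y_j|\le s_{i_j}$, the convexity of φ gives

$$\int\varphi(2|\Delta y|)\,dt\le\frac1J\sum_j2\psi(s_{i_j})\|\Delta y_j\|_1\le\frac{CA}{a}\le C\alpha^{-1/2}.$$

Now put $L=4L_J\ge2^A/8$. Take z from Lemma 4.4 and q from Lemma 4.3. Then

$$\|\Delta q\|_1\le C2^{-L}+Ce^{-\alpha A^2/16}L^{-1/2},\qquad 2|\Delta q|\le2^{8L}=s_{i_J}.$$

Hence

$$\int\varphi(2|\Delta q|)\,dt\le CA\big(\sqrt L\,2^{-L}+e^{-\alpha A^2/16}\big),$$

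which tends to zero as $A\to\infty$.

The function $x=y+q$ is exact, and $\|x\|_\infty$ and $\|\Delta x\|_1$ tend to zero as $A\to\infty$. By convexity, $\int\varphi(|\Delta x|)\,dt\le C\alpha^{-1/2}+o(1)$. Letting α increase to κ and taking a diagonal sequence, we obtain (4.3).

Take $f_0=\varphi(|u|)$. Let $g_0=0$ for $v=e_1$, and $g_0=\infty$ otherwise. Then $I[x_k]$ is bounded, while $I[0]=\infty$. Thus (c) implies (a). By Theorem 3.1, (a) implies (b), and (c) is a special case of (b). ∎

**Theorem 4.2** (failure of traces). If $\kappa(\varphi)=\infty$, there is $x\in X_\varphi$ such that γ∇x exists at no point of $\Gamma_0$. In particular, no point of $\Gamma_0$ is a Lebesgue point of ∇x, and the hypothesis of Theorem 2.1(a) is necessary.

*Proof.* For the growth function $s\mapsto\varphi(2^ks)$, the numbers corresponding to $a_i$ are at most $2^{k+1}a_{i+1}$ for large i. Its index κ is therefore infinite too.

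Put $n_0=0$. By Theorem 4.1 we can choose successively an exact $x_k$ with

$$\int\varphi(2^k|\Delta x_k|)\,dt\le1,\qquad\|x_k\|_\infty\le2^{-k-n_{k-1}},$$

and an integer $n_k>n_{k-1}$ such that $\nabla x_1=\dots=\nabla x_k=e_1$ within distance $2^{-n_k}$ of $\Gamma_0$. By convexity, $x=\sum_{k\ge1}x_k$ belongs to $X_\varphi$. For $l>k$ we have $|\nabla(x_l*\eta_{n_k})|\le C2^{-l}$. Hence $\nabla(x*\eta_{n_k})=ke_1+O(1)$ on $\Gamma_0$. ∎

*Remark 1.* The bound in (4.3) has the right order. Let $0<\kappa<\infty$, and let $x_k$ be any exact functions with $\|x_k\|_1\to0$. On $\Gamma_0$, $K_{m,n}*\Delta x_k\to e_1$ uniformly as $n\to\infty$ and then $k\to\infty$. Use (2.5) for $\mu_0/C$ with $c_0\varepsilon^2=2\kappa$, and let m and then p tend to infinity. This gives

$$\liminf_k\int\varphi(|\Delta x_k|)\,dt\ge c\kappa^{-1/2}.$$

*Remark 2.* Theorem 4.1 does not contradict [2]. The traces $\gamma\nabla x_k$ converge strongly, being constant, but their limit is not the trace of the limit state. Since the control set $\{e_1\}$ is fixed, compact and convex, no requirement of property (Q) on the boundary data can exclude the example.

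*Remark 3.* In Theorem 3.1 the state equation must hold across Γ. On the unit disc, the harmonic functions $k^{-1}\operatorname{Re}(t^1+it^2)^k$ tend to zero and have gradients of length 1 on the circle. So for $\Gamma=\partial G$ no growth condition on Δx can suffice.

### Examples

*Example 1.* Let φ be a growth function such that

$$\varphi(s)=s(\log s)^{1/2}(\log\log\log s)^\delta\qquad\text{for large }s.$$

Then $a_i^2\sim(\log2)(\log i)^{2\delta}$. Hence κ equals $0$, $1/\log2$ or $\infty$ according as $\delta>1/2$, $\delta=1/2$ or $\delta<1/2$. Gradients of all functions in $X_\varphi$ have traces $\mathcal H^d$-a.e. if and only if $\delta\ge1/2$. Lower closure holds for all admissible measures if and only if $\delta>1/2$.

*Example 2.* Consider the minimum in Ω of

$$\int_G\big(x^2+\varphi(|u|)\big)\,dt,\qquad \Delta x=u\ \text{ in }G,\qquad|\gamma\nabla x|=1\quad\mu_0\text{-a.e. on }\Gamma_0 .$$

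For $\nu=2$ the constraint is that of Example 2 in [2], imposed here on $\Gamma_0$. The state $x=t^1$ satisfies it. A minimizing sequence is bounded in $L_2(G)$, and by (2.2) in $W^{1,1}_{\rm loc}(G)$, so a subsequence converges in $L_1(G)$.

If $\kappa(\varphi)=0$, Theorem 3.1 shows that the minimum is attained. It is positive, since $x=0$ violates the constraint. If $\kappa(\varphi)=\infty$, as for $\varphi(s)=s\sqrt{\log(1+s)}$, Theorem 4.1 shows that the infimum is zero and is not attained.
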